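# Cover Traffic for Every Report Computable in Few Passes and Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A count can be exact and differentially private if dummy records are added before counting. We prove that the same holds, at polynomial cost, for every report that a streaming algorithm computes in a fixed number of passes. A trusted steward sees the real records, adds at most $H$ others, and chooses the order if order matters. The exact report on the result is published.

Let the report have $M$ values, let $0<\epsilon\le1$, and set $t=\lceil(2/\epsilon)\ln(4M/\delta)\rceil$. If a deterministic algorithm computes the report in $p$ passes with $b$ bits, then $H=7t(20b)^p$ suffices for $(\epsilon,\delta)$-privacy. For $\delta\le(\epsilon/M)^2$ we give reports on which this is optimal up to a factor $O(\log Mt)^p$. If a randomized algorithm computes the report with probability $2/3$, then $H=t\cdot\mathrm{poly}(b,\log M)$ suffices for each fixed $p$. Neither bound has any further dependence on the number of records or the size of their universe. The mechanisms need not be computationally efficient.

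**CCS Concepts**

• Security and privacy → Privacy-preserving protocols. • Theory of computation → Streaming models.

**Keywords**

differential privacy, cover traffic, streaming algorithms, pseudo-determinism

## 1 Introduction

A truthful report can prove an absence. If it names an item that nobody ordered, then no employee ordered that item, however many dummy orders were mixed in. This is the basic obstacle when privacy must come from additional records alone. Valech [14] determines the least cover that overcomes it for one exact count. Case, Honaker, and Movahedi [3] repair protocols that leak set sizes and histograms by changing only their inputs. Padding every histogram bin protects any order-invariant report, but the cost is proportional to the number of possible records.

We ask which reports admit a small cover. A short report is not enough, since for small $\delta$ the cost can be exponential in its bit length. We show that it is enough for the report to be computable in few passes and small memory, provided that a trusted steward sees the input and arranges the stream. No linearity, monotonicity, or sensitivity bound is needed. For deterministic algorithms, each pass multiplies the cost by at most a constant times the memory (Theorem 3). For small $\delta$ this growth is necessary up to a logarithmic factor per pass (Theorem 1). Our main result, Theorem 7, gives a polynomial bound for bounded-error randomized algorithms with any fixed number of passes.

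The proofs show that a report with no small cover would let its algorithm name a symbol missing from a long stream. Random guessing does that easily over a large alphabet, so the randomized case cannot be settled by fixing the coins. It requires a lower bound for algorithms that must name the same missing symbol on most runs. Such a bound was known for one pass [4]. We prove one for every fixed number of passes (Theorem 6).

## 2 Setting

### 2.1 Records and audits

An input is a multiset $x$ of at most $K$ records from a finite universe. The bound $K$ is public and may be infinite. A *report* is a function $f$ from finite streams of records to a set $Y$ of $M\ge2$ values.

The steward observes $x$ and chooses a random stream $z$ consisting of all records of $x$ and at most $H$ others. The value $f(z)$ is published. Following [14], we call $H$ the *roster*. When $f$ is order-invariant, the steward's only action is to add records.

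An *audit* with $p$ passes and $b\ge1$ bits has at most $2^b$ states and reads the stream $p$ times in the same order. A random seed determines its initial state, a map applied to the state at the start of each pass, and the update rule of each pass. The seed is not charged to memory. The output is a function of the seed and the states at the ends of the passes.

The audit *computes* $f$ if it outputs $f(z)$ with probability at least $2/3$ on every stream of length at most $K+H$. It is *deterministic* if there is only one seed. A fixed prefix of the stream can be absorbed into the start-of-pass maps without changing $p$ or $b$.

### 2.2 Privacy objective

Adjacent inputs differ by one added or removed record. We take $0<\epsilon\le1$ and $0<\delta<1$, and require

$$\Pr(f(z)\in S\mid x)\le e^\epsilon\Pr(f(z)\in S\mid x')+\delta$$

for all $S\subseteq Y$ and all adjacent $x,x'$. The distance between inputs is the $\ell_1$ distance between their multiplicity vectors. Throughout,

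$$t=\left\lceil\frac2\epsilon\ln\frac{4M}{\delta}\right\rceil,\qquad m=\lceil\log_2(2M)\rceil .$$

Distances between laws are total variation distances. Entropies are in nats.

## 3 Cover for Deterministic Audits

### 3.1 A bound on repeated counting

Consider an auditor who divides the stock into $d$ bins, counts them, and repeats the procedure inside the emptiest bin.

**Theorem 1 (Cost of a pass).** *Let $d\ge2$, $M=d^p\ge3$, and $\delta\le(\epsilon/M)^2$. Put $t_0=\lfloor\ln(1/\delta)/(2\epsilon)\rfloor$ and suppose $K\ge t_0$. There is an order-invariant report with $M$ values, computed deterministically in $p$ passes with $\lceil(d+1)\log_2(2Mt_0)\rceil$ bits, for which every private mechanism has*

$$H\ge(d^p-1)\,t_0 .$$

*Proof.* The hypotheses give $t_0\ge1$. Let the universe and $Y$ both be $\{1,\dots,d\}^p$. In pass $j$ the audit holds a prefix of length $j-1$. It counts the records that begin with each of its $d$ extensions, capping the counters at $Mt_0$, and keeps the first extension of least count. It uses at most $M(Mt_0+1)^d\le(2Mt_0)^{d+1}$ states. On a stream shorter than $Mt_0$, it reports a record that occurs fewer than $t_0$ times.

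Suppose $H<(M-1)t_0$. The report $y$ is then impossible on the input consisting of $t_0$ copies of $y$. Remove these copies one at a time, as in [14]. On the empty input,

$$\Pr(f(z)=y)\le\delta\sum_{i<t_0}e^{i\epsilon}<\frac{\delta e^{\epsilon t_0}}{\epsilon}\le\frac{\sqrt\delta}{\epsilon}\le\frac1M .$$

This cannot hold for all $M$ values of $y$. ∎

### 3.2 A mechanism from a common report

In that example, each report rules out a small multiset. The next lemma shows that this is the only obstacle. Write $xv$ for $x$, in some fixed order, followed by a stream $v$.

**Lemma 2 (Common report).** *Suppose that for every input $x$ and every family $(w_y)_{y\in Y}$ of multisets of size at most $t$, some stream $v$ of length at most $h$ contains $w_{f(xv)}$. Then there is a private mechanism with roster $h+t$.*

*Proof.* Let $R(x)$ be the set of reports attainable from $x$ with roster $h+t$. We claim that for each $x$, some $y$ belongs to $R(x')$ for every input $x'$ at distance less than $t$ from $x$.

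Otherwise choose, for each $y$, such an input $x_y$ with $y\notin R(x_y)$. Let $w_y$ be the multiset of records that $x_y$ has in excess of $x$. Take $v$ from the hypothesis and put $y=f(xv)$. The stream $xv$ contains $x_y$ and has length at most $|x_y|+t+h$. Thus $y\in R(x_y)$, a contradiction.

Let $D_x(y)$ be the distance from $x$ to the nearest input from which $y$ is unattainable, capped at $t$. It changes by at most one between adjacent inputs. Drawing $y$ with probability proportional to $e^{\epsilon D_x(y)/2}$ is therefore $(\epsilon,0)$-private [9].

By the claim, some $y$ has $D_x(y)=t$. The values outside $R(x)$ have $D_x(y)=0$, so their total probability is at most $Me^{-\epsilon t/2}\le\delta/4$. If the drawn value is attainable, the steward chooses a stream that attains it. Otherwise the steward adds nothing. The resulting failure parameter is at most $(1+e^\epsilon)\delta/4\le\delta$. ∎

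Concatenating all the $w_y$ shows that roster $(M+1)t$ suffices for every report. Under the hypotheses of Theorem 1 we have $t=O(t_0)$, so this general bound is optimal up to a constant.

### 3.3 A nearly matching roster

**Theorem 3 (Deterministic audits).** *A report computed by a deterministic audit with $p$ passes and $b$ bits has an $(\epsilon,\delta)$-private mechanism with roster $H=7t(20b)^p$.*

*Proof.* Fix $x$ and $(w_y)$ as in Lemma 2. Let $A$ be the set of records occurring in the $w_y$, so $|A|\le Mt$. If $A$ is empty, take $v$ empty. Otherwise put $\ell=20b$. We construct $v$ of length $6t\ell^p$ in $p$ stages.

After stage $k$, the positions of $v$ are divided into slots of length $\ell^k$, each with a nonempty menu of strings. Every choice of one string from each menu gives the same states at all slot boundaries in passes $1,\dots,k$. A record is *available* in a slot if it occurs in a string on that slot's menu. At stage zero every menu is $A$.

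At stage $k$, merge consecutive slots into groups of $\ell$ and process the groups from left to right. The state entering the current group in pass $k$ is already fixed. We choose a reachable exit state $\sigma$. The group's menu consists of all concatenations of menu strings that lead to $\sigma$.

Call a record *common* if it is available in at least half of the group's slots. Let $B_\sigma$ be the set of common records that become unavailable when $\sigma$ is chosen. We claim that $\sigma$ can be drawn at random so that every common record lies in $B_\sigma$ with probability at most $1/10$.

By the minimax theorem, it suffices to find, for each law $\pi$ on common records, a reachable $\sigma$ with $\pi(B_\sigma)\le1/10$. Let each slot draw a record independently from $\pi$ and use a menu string containing it, or any menu string if there is none. Write $A_i$ for the records available in slot $i$. If the exit state is $\sigma$, no slot $i$ drew a record of $B_\sigma\cap A_i$. Hence

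$$\Pr(\sigma)\le\prod_{i=1}^{\ell}\bigl(1-\pi(B_\sigma\cap A_i)\bigr)\le e^{-\ell\pi(B_\sigma)/2}.$$

Some state has probability at least $2^{-b}$, and for it $\pi(B_\sigma)\le2b/\ell=1/10$. This proves the claim. Make every choice at random in this way.

Fix $a\in A$. At each group, conditional on all earlier choices, the event $a\in B_\sigma$ has probability at most $1/10$. These events are therefore dominated by independent marks of probability $1/10$. Say that a group *fails* if it is marked or more than half of its slots fail. No stage-zero slot fails. The record $a$ is available in every slot that does not fail, and failures at one stage are independent.

By induction and Hoeffding's inequality, every slot fails with probability at most $1/10+e^{-0.18\ell}\le1/5$. More than half of the $6t$ final slots fail with probability at most $e^{-1.08t}$. Since $Mt\le e^t$, some outcome makes every record of $A$ available in at least $3t$ final slots.

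All streams assembled from the final menus have the same report $y$. Assign the at most $t$ records of $w_y$ greedily to distinct slots in which they are available. This gives the stream required by Lemma 2. ∎

For the reports in Theorem 1, the upper and lower bounds differ by a factor $O(\log Mt)^p$. In particular, the exponent $p$ on the memory cannot be reduced.

## 4 Cover for Randomized Audits

Randomness can reduce memory exponentially, as when two ledgers are compared by fingerprints. Applying Theorem 3 to a fixed seed does not protect the true report, because the constructed stream may be one on which that seed errs. We instead construct distributions on streams that are independent of the seed.

### 4.1 Stable events

**Lemma 4 (Stable event).** *Let $Z,\rho,W$ be jointly distributed finite random variables. Suppose that $Z$ and $\rho$ are independent and $W$ takes at most $e^\beta$ values, where $\beta\ge16$. For an event $F$ about $Z$, let $V(F)$ be the law of $(\rho,W)$ given $F$. There is an event $G$ about $Z$ with $\Pr(G)\ge e^{-33\beta^{10}}$ such that*

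$$\mathrm{TV}(V(F),V(G))\le\frac1{2\beta^2}\quad\text{whenever }F\subseteq G\text{ and }\Pr(F\mid G)\ge e^{-\beta^5}.$$

*Proof.* Put $\theta=e^{-\beta^5}/2$ and $\eta=1/(4\beta^2)$. Maintain an event $E$, initially the whole space. Take a maximal family of disjoint events $F\subseteq E$ about $Z$ with $\Pr(F\mid E)\ge\theta$ and $\mathrm{TV}(V(F),V(E))>\eta$.

If the family covers at most half of $E$, let $G$ be the remainder and stop. By maximality, every $F\subseteq G$ with $\Pr(F\mid G)\ge2\theta$ has $V(F)$ within $\eta$ of $V(E)$. This includes $G$ itself, which gives the required bound $2\eta$.

Otherwise the family and its remainder partition $E$. By Pinsker's inequality, the part containing $Z$ has mutual information at least $\eta^2$ with $(\rho,W)$, given $E$. That part is independent of $\rho$. Conditioning on it therefore lowers the conditional entropy of $W$ given $\rho$ by at least $\eta^2$ on average.

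Only the remainder can have relative probability below $\theta$. In that case, omitting it raises the average by at most $\theta\beta\le\eta^2/2$. Thus some part of relative probability at least $\theta$ lowers the entropy by at least $\eta^2/2$. Replace $E$ by that part.

The entropy lies in $[0,\beta]$, so there are at most $2\beta/\eta^2=32\beta^5$ replacements. The final event has probability at least $\theta^{32\beta^5}/2\ge e^{-33\beta^{10}}$. ∎

### 4.2 Removing one pass

Fix an audit with $p$ passes and $b$ bits on streams of a fixed length over the alphabet $Y$. It has finitely many possible behaviors, so we may take its seed to be finite.

Given a partition of the positions into intervals, the *$k$-pass view* consists of the seed and the states at the ends of the intervals in the first $k$ passes. A view determines the state entering and leaving each interval in those passes. The streams consistent with a view therefore form a Cartesian product over the intervals.

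A *$(k,n)$-source* divides the positions into $n$ intervals, called slots. Each slot has a random *content*, consisting of a string that fills it and a *tag* in $Y$. Contents are independent of one another and of the seed. We require two properties.

1. Each tag is uniform on $Y$ and occurs in its slot's string.
2. There is a law $\Lambda$ such that, conditional on any event about the contents of probability at least $e^{-2nm}$, the law of the $k$-pass view is within $1/n$ of $\Lambda$.

A uniformly random stream of length $n$ is a $(0,n)$-source, with each symbol as its own tag.

**Lemma 5 (One more pass).** *Let $k<p$ and $n'\ge8$. Put $J=n'm$, $\beta=pbJ$, and $n=J\beta^{12}$. If the audit has a $(k,n)$-source, then it has a $(k+1,n')$-source.*

*Proof.* Since $m\ge2$, we have $\beta\ge2n'\ge16$. Merge the slots into $J$ consecutive *blocks* of $\ell=\beta^{12}$ slots. Merge the blocks into $n'$ consecutive *runs* of $m$ blocks. The runs will be the new slots.

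Until the last step, views are taken at block ends. Write $\tau$ for the $k$-pass view, and retain the name $\Lambda$ for the corresponding marginal of the reference law. Write $s_j$ for the state at the end of block $j$ in pass $k+1$. The list of states in $(\tau,s_1,\dots,s_J)$ takes at most $e^\beta$ values.

*Step 1: conditioning the blocks.* From left to right, we choose an event $G_j$ about the contents of block $j$. Maintain a set $A$ of pending symbols, reset to $Y$ at the start of each run.

At block $j$, consider the following experiment. Each earlier block $i$ is conditioned on $G_i$. Block $j$ is conditioned on all its tags lying in $A$, with no condition if $A$ is empty. Later blocks are unconditioned. Apply Lemma 4, taking $Z$ to be the contents of block $j$, $\rho$ the seed, and $W$ the states in $(\tau,s_1,\dots,s_j)$. Let $G_j$ be the resulting event, including the condition on the tags. Remove from $A$ every symbol that, given $G_j$, is among the block's tags with probability at least $1/(2M)$.

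Suppose $A$ was nonempty, and let $A'$ be what remains. Given $G_j$, no tag lies in $A'$ with probability at least $1/2$. In the experiment the block's tags were independent and uniform on $A$. Hence

$$\left(1-\frac{|A'|}{|A|}\right)^{\ell}\ge\tfrac12e^{-33\beta^{10}}>2^{-\ell},$$

so $|A'|<|A|/2$. No symbol is pending after $m$ blocks.

Let $Q$ be the law of the contents given $G_1,\dots,G_J$. Under $Q$ the blocks are independent, and each symbol occurs in each run with probability at least $1/(2M)$.

*Step 2: product events.* Call $F_j\subseteq G_j$ *large* if $\Pr(F_j\mid G_j)\ge e^{-\beta^5}$. For large $F_1,\dots,F_j$, let $V(F_1,\dots,F_j)$ be the law of $(\tau,s_1,\dots,s_j)$ in the original source, given these events. Their intersection has probability at least

$$\left(M^{-\ell}e^{-33\beta^{10}-\beta^5}\right)^J\ge e^{-2nm}.$$

The marginal law of $\tau$ is therefore within $1/n$ of $\Lambda$.

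Given $\tau$ and these events, the blocks remain independent, by the product property of views. Thus $s_i$ is drawn from a kernel that depends only on $\tau$, $s_{i-1}$, and $F_i$. Here $s_0$, the initial state of pass $k+1$, is determined by $\tau$. Fix the kernel arbitrarily when $\tau$ is incompatible with $F_i$.

Let $L(F_1,\dots,F_j)$ be the law obtained by drawing $\tau$ from $\Lambda$ and applying these kernels. It is within $1/n$ of $V(F_1,\dots,F_j)$. The choice of $G_j$ now gives

$$\mathrm{TV}\bigl(L(G_1,\dots,G_{j-1},F_j),\,L(G_1,\dots,G_j)\bigr)\le\frac1{2\beta^2}+\frac2n .$$

Applying the kernels of $F_{j+1},\dots,F_J$ to both laws cannot increase their distance. Put $\Lambda'=L(G_1,\dots,G_J)$ and sum over $j$. For all large $F_1,\dots,F_J$,

$$\mathrm{TV}\bigl(V(F_1,\dots,F_J),\Lambda'\bigr)\le\frac1n+J\left(\frac1{2\beta^2}+\frac2n\right)\le\frac1\beta. \tag{1}$$

*Step 3: laws of bounded density.* Let $P$ be any law on the contents with $P\le e^{3\beta}Q$ pointwise. We show that the $(k+1)$-pass view under $P$ has law within $2/\beta$ of $\Lambda'$.

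Run the audit on the same stream with $r=8\beta^3$ independent seeds, obtaining views $T_1,\dots,T_r$. The relative entropy of their joint law under $P$ with respect to that under $Q$ is at most $3\beta$. By the chain rule, some $i$ satisfies

$$\mathbb E_P\,\mathrm{KL}\bigl(P(T_i\mid T_{<i})\,\big\|\,Q(T_i\mid T_{<i})\bigr)\le\frac{3\beta}{r}.$$

By the inequalities of Pinsker and Jensen, the expected distance between these two conditional laws is at most $1/(2\beta)$.

Fix the first $i-1$ seeds. The states in $T_{<i}$ partition the contents into at most $e^{r\beta}$ product events. Those of $Q$-probability below $e^{-\beta^5}$ have total $P$-probability at most

$$e^{3\beta+8\beta^4-\beta^5}\le\frac1{2\beta}.$$

In each remaining product event, every factor is large. The $i$th seed is fresh, so (1) puts $Q(T_i\mid T_{<i})$ within $1/\beta$ of $\Lambda'$. Averaging over $T_{<i}$ gives $\mathrm{TV}(P(T_i),\Lambda')\le2/\beta$.

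*Step 4: the new source.* Independently for each run, draw a uniform tag $a\in Y$. Then draw the run from $Q$ conditioned on containing $a$. By Step 1, this conditioning multiplies probabilities by at most $2M$ per run.

Condition further on any event about the new contents of probability at least $e^{-2n'm}$. The resulting law of the blocks is at most

$$e^{2n'm}(2M)^{n'}Q\le e^{3\beta}Q.$$

By Step 3, the law of its view is within $2/\beta\le1/n'$ of $\Lambda'$. Keeping only the states at the ends of runs gives a $(k+1,n')$-source. ∎

### 4.3 Missing symbols and the roster

**Theorem 6 (No canonical missing symbol).** *Let $h\ge(8pbm)^{14^p}$ and $g:Y^h\to Y$. Suppose that an audit with $p$ passes and $b$ bits outputs $g(z)$ with probability at least $2/3$ for every $z\in Y^h$. Then $g(z)$ occurs in $z$ for some $z$.*

*Proof.* Put $u=pbm$, $n_p=8$, and $n_k=n_{k+1}m(un_{k+1})^{12}$ for $k<p$. Then $un_k\le(un_{k+1})^{14}$, so $n_0\le h$. Fix the first $h-n_0$ symbols. Start from the uniform $(0,n_0)$-source on the remaining positions and apply Lemma 5 $p$ times. We obtain a $(p,8)$-source.

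Choose $y$ with $\Pr(g(z)=y)\ge1/M$ under this source. The event that the first tag equals $y$ has probability $1/M$. Both probabilities exceed $e^{-16m}$, so the two conditional laws of the view are within $1/4$ of each other.

The view determines the output. Given the first event, the audit outputs $y$ with probability at least $2/3$. Given the second, it therefore outputs $y$ with probability at least $5/12>1/3$. Hence some stream in the second event has $g(z)=y$. That stream contains $y$. ∎

An algorithm that returns one fixed valid answer per input with probability $2/3$ is called pseudo-deterministic [6]. For fixed $p$ and $h<M\le h^{O(1)}$, Theorem 6 shows that finding a missing symbol pseudo-deterministically requires $h^{\Omega(1)}$ bits.

**Theorem 7 (Randomized audits).** *A report computed with probability at least $2/3$ by an audit with $p$ passes and $b$ bits has an $(\epsilon,\delta)$-private mechanism with roster*

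$$H=2t\,(8pbm)^{14^p}.$$

*Proof.* Fix $x$ and $(w_y)$ as in Lemma 2, and put each $w_y$ in a fixed order. Let $h=(8pbm)^{14^p}$ and define

$$g(y_1,\dots,y_h)=f(x\,w_{y_1}\cdots w_{y_h}).$$

The audit for $f$ computes $g$ with the same passes and memory, by processing $w_y$ whenever it reads $y$. By Theorem 6, some sequence contains its own value of $g$. The corresponding stream $v=w_{y_1}\cdots w_{y_h}$ has length at most $ht$ and contains $w_{f(xv)}$. Lemma 2 gives roster $ht+t\le2ht$. ∎

## 5 Limits on the Steward

The steward in Theorem 7 does not need the audit's seed. The office can run $O(\log(1/\delta))$ independent copies of the audit on the covered stream and publish the plurality answer. This differs from $f(z)$ with probability at most $\delta$, so the release is $(\epsilon,5\delta)$-private.

The audit must, however, compute a function of the stream. Suppose that it picks one of $N$ possible records uniformly, independently of the steward, and publishes that record and whether it occurs. The output "$a$ is absent" is impossible on the input $\{a\}$. On the empty input, the cover must therefore contain each $a$ with probability at least $1-N\delta$. Taking $N=\lfloor1/(2\delta)\rfloor$ forces $H\ge N/2$, although the audit makes one pass with one bit.

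The steward must also see the input. Take the universe $\mathbb Z_N$ with $N\ge2$, and let $K=N+3$ and $H\le N$. With $O(\log N)$ bits, one pass finds the majority record $a$ if there is one. A second pass reports only whether $a+1$ occurs. Compare $N+2$ copies of $a$ with the adjacent input that also contains $a+1$. A cover drawn independently of the input must contain $a+1$ with probability at least $1-\delta$, for every $a$. It needs $H\ge(1-\delta)N$, while Lemma 2 gives roster $3t$ for this two-valued report.

## 6 Related Work and Scope

Nonnegative noise for counts is studied by Case, Honaker, and Movahedi [3], Xiao et al. [15], and Valech [14]. The closest earlier result for streaming is that of Dickens, Thaler, and Ting [5]. They make hash-based, order-invariant cardinality sketches private using a secret hash, phantom records, and, for pure privacy, downsampling. General transformations of non-private functions [1, 2, 8] add noise or consider datasets with records removed. Their output need not be the report of any superset of the input. Lemma 2 uses the exponential mechanism [9] with a distance score in the style of [1].

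The search in Theorem 1 is standard. Tarui [13] proved tradeoffs between passes and memory for deterministic algorithms that find duplicate or missing symbols. Stoeckl [11] studied the one-pass missing-symbol problem, and shrinking a set of candidates block by block appears in that work. Pseudo-deterministic streaming was introduced by Goldwasser et al. [6]. Chakrabarti and Stoeckl [4] proved the one-pass case of Theorem 6 with a much better exponent. We know of no earlier version for several passes. Our induction is a form of pass elimination [7]. Lemma 4 uses the entropy increment method of regularity lemmas [12], and Step 3 of Lemma 5 adapts the conditioning argument of correlation rounding [10].

The theorems bound the number of additional records in a single release. They do not bound the steward's time or memory. The published value is exact for the covered stream, and its usefulness for the original input depends on how much $H$ additions, and any reordering, can change it. For randomized audits the exponent $14^p$ is far above the exponent $p$ in Theorem 1. We do not know the correct growth.

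## 7 Conclusion

Cover traffic is expensive only when a report can certify an absence after many records have been added. An audit with a fixed number of passes and small memory cannot do this, even with random coins, if it must compute a function of the stream. For every such report, a steward who sees the input can obtain privacy from a polynomial number of additional records and publish the result unchanged.
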